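\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{A short proof of the performance properties of profile composite likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite likelihoods stand in for the full likelihood when a joint distribution is hard to specify, as it is for binary traits in pedigrees. Baskurt and Strug showed that robustly adjusted profile composite likelihood ratios have the two large sample properties required of a measure of statistical evidence: (1) support for the target value over any other value grows without bound; and (2) the probability of misleading evidence follows Royall's bump function. We give a short proof under the same regularity conditions, for parameters of any fixed dimension. Like Murphy and van der Vaart, we compare two profile values by moving each constrained maximizer onto the other constraint. We take the direction of the move from an average of the observed Hessian, which makes the estimation error in the nuisance parameter cancel exactly. No rate of convergence or no-bias condition is needed, and the profile likelihood is never differentiated.
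\end{abstract}

\section{Introduction}\label{sec:intro}

Binary traits measured on relatives are correlated, and their joint distribution in a large family is difficult to model. \citet{BS} proposed measuring the evidence for genetic association in such data by ratios of composite likelihoods. Their main theorem (Theorem~\ref{thm:profile} below) justifies this when nuisance parameters are profiled out. Our purpose is to simplify its proof. We first recall the setting and the arguments already available.

\subsection{Likelihood Paradigm}\label{sec:paradigm}

In the likelihood paradigm \citep{R97}, a likelihood ratio of at least $k>1$ counts as strong evidence for one parameter value over another. The evidence is misleading when it favours a false value over the true one. Two properties make this rule dependable in regular models. First, the ratio in favour of the true value over a fixed false value diverges. Second, at a false value $x$ standard errors from the truth, the probability of misleading evidence tends to the bump function
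\[
B_k(x)=\Phi\left(-\frac{x}{2}-\frac{\log k}{x}\right),\qquad x>0,
\]
where $\Phi$ is the standard normal distribution function. This is the probability that a $N(-x^2/2,x^2)$ variable exceeds $\log k$, and its maximum is $\Phi(-\sqrt{2\log k})$. \citet{R00} obtained the bump function for ordinary and profile likelihoods. \citet{RT} recovered it under a wrong working model by raising the ratio to a suitable power.

The work in proving such results for a profile likelihood lies in controlling $\hat\lambda(\psi)$, the maximizer over the nuisance parameter $\lambda$ at a given value $\psi$ of the interest parameter. \citet{BS}, following \citet{R00}, differentiate the profile log likelihood three times. They need two derivatives of $\hat\lambda(\psi)$, its rate of convergence and its limiting distribution. A second approach shows that the maximizers are within $O_p(n^{-1/2})$ of the target, approximates the log likelihood uniformly by a quadratic there, and profiles the quadratic; see \citet{C54}, \citet[Chapter~16]{V98} and, for a recent use, \citet{C26}. Finite sample versions that allow misspecification are due to \citet{S12}, who brackets the log likelihood between two quadratics, and \citet{AS}.

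The argument closest to ours is that of \citet{MV}. They bound a difference of profile log likelihoods on both sides by moving each constrained maximizer along a least favourable submodel. In a parametric model this is a line whose direction is fixed by the information matrix \citep[Section~5.1]{LSM}. The slope of the log likelihood along the line still contains the error in $\hat\lambda(\psi)$, so a no-bias condition is required, and it is usually checked by deriving a rate of convergence.

We keep their two-sided comparison and remove this last step. By the fundamental theorem of calculus, the change in the score between two points is an averaged Hessian times the displacement. If the direction is computed from \emph{that} matrix, the nuisance error is multiplied by zero. The averaged Hessian is familiar from proofs of asymptotic normality \citep[Chapter~18]{F96}, and our consistency argument is the standard one going back to \citet{W49}. What we add is the choice of direction, which we have not seen used for this purpose.

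\section{Methods}\label{sec:methods}

\subsection{Composite Likelihoods: Definitions and Notation}

Let $\mathbf Y_1,\dots,\mathbf Y_n$ be independent copies of a random vector $\mathbf Y$ with density $g$. A working model indexed by $\theta\in\Theta\subset\mathbb R^d$ supplies finitely many marginal or conditional densities $f_j$. For positive weights $w_j$, the composite log likelihood \citep{L88} and its score are
\[
cl(\theta;\mathbf y)=\sum_j w_j\log f_j(\mathbf y;\theta),\qquad u(\theta;\mathbf y)=\nabla cl(\theta;\mathbf y).
\]
We write $cl(\theta)$ and $u(\theta)$ for their sums over the sample, and $CL=\exp(cl)$. The model need not contain $g$. The target $\theta_g$ is the minimizer of the composite Kullback--Leibler divergence \citep{VV}. The divergence at $\theta$ exceeds its minimum by
\[
D(\theta)=E_g\{cl(\theta_g;\mathbf Y)-cl(\theta;\mathbf Y)\}.
\]
The sensitivity, variability and Godambe matrices are
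\[
H=-E_g\{\nabla^2cl(\theta_g;\mathbf Y)\},\qquad J=\mathrm{Var}_g\{u(\theta_g;\mathbf Y)\},\qquad G=HJ^{-1}H.
\]

Write $\theta=(\psi,\lambda)$ and $\theta_g=(\psi_g,\lambda_g)$, where $\psi\in\mathbb R^p$ is of interest. The profile composite likelihood is $CL_p(\psi)=\sup_\lambda CL(\psi,\lambda)$, with logarithm $cl_p(\psi)$. Let $e$ be the $d\times p$ matrix such that $\psi=e^T\theta$; for scalar $\psi$ it is the first unit vector. Put
\[
H^{\psi\psi}=e^TH^{-1}e,\qquad G^{\psi\psi}=e^TG^{-1}e,\qquad a=(H^{\psi\psi})^{-1},\qquad b=aG^{\psi\psi}a.
\]
Without a nuisance parameter, $a=H$ and $b=J$. For nonzero $c\in\mathbb R^p$, the robust adjustment factor and the standardized distance are
\[
\rho=\frac{c^Tac}{c^Tbc},\qquad c^*=\frac{c^Tac}{(c^Tbc)^{1/2}}.
\]
For scalar $\psi$ they reduce to $\rho=a/b$ and $c^*=|c|\,a/b^{1/2}$.

\subsection{Composite likelihood inference in the likelihood paradigm}

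The following are Theorems 1 and 2 of \citet{BS}, with the extensions to vector parameters that they announce. Conditions C1--C4 are listed in Appendix~\ref{app:conditions}. We begin with the case of no nuisance parameter.

\begin{thm}\label{thm:plain}
Suppose that $\psi=\theta$ and that C1--C3 hold.
\begin{enumerate}[label=(\alph*)]
\item If $\theta\ne\theta_g$, then $CL(\theta_g)/CL(\theta)\to\infty$ with probability one.
\item If $c\neq0$ and $k>1$, then
\[
P_g\left\{\left(\frac{CL(\theta_g+c/\sqrt n)}{CL(\theta_g)}\right)^{\rho}\ge k\right\}\to B_k(c^*).
\]
\end{enumerate}
\end{thm}

The main theorem says that both properties survive profiling.

\begin{thm}\label{thm:profile}
Suppose that C1--C4 hold.
\begin{enumerate}[label=(\alph*)]
\item If $\psi\ne\psi_g$, then $CL_p(\psi_g)/CL_p(\psi)\pto\infty$.
\item If $c\ne0$ and $k>1$, then
\[
P_g\left\{\left(\frac{CL_p(\psi_g+c/\sqrt n)}{CL_p(\psi_g)}\right)^{\rho}\ge k\right\}\to B_k(c^*).
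\]
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix~\ref{app:proofs}. In each, $\rho$ may be replaced by a consistent estimate, such as the one in Appendix~\ref{app:estimate}. For vector $\psi$, the factor $\rho$ depends on the direction of $c$ unless $a$ is a multiple of $b$. It is the only positive exponent for which the limiting log ratio has mean equal to minus half its variance.

\subsection{Modelling correlated binary data}\label{sec:binary}

In the genetic application, member $j$ of family $i$ has a trait $y_{ij}\in\{0,1\}$ and a minor allele count $x_{ij}\in\{0,1,2\}$. Logistic margins and working independence give
\[
cl(\beta_0,\beta_1)=\sum_{i,j}\bigl[y_{ij}(\beta_0+\beta_1x_{ij})-\log\{1+\exp(\beta_0+\beta_1x_{ij})\}\bigr].
\]
Suppose that the families, with their genotypes, are independent, identically distributed and of bounded size. Suppose also that the margins are correct and that $H$ and $J$ are nonsingular at the true coefficients. Each family's contribution is concave with bounded derivatives of the first three orders, and its score has mean zero at the true coefficients. These coefficients are therefore $\theta_g$, and C1--C3 hold. The parameter space $\mathbb R^2$ is not compact, but concavity can replace C4 (Appendix~\ref{app:global}). Theorem~\ref{thm:profile} thus applies to the log odds ratio $\beta_1$.

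\section{Summary}

The performance properties of profile composite likelihood ratios follow from the law of large numbers, the central limit theorem and Taylor's formula. The nuisance parameter is eliminated by one identity, Eq.~\eqref{eq:cancel}, and consistency is the only asymptotic property required of its estimator. For scalar $\psi$, the same proof shows that the bump function approximation is uniform over all false values (Appendix~\ref{app:uniform}).

The argument relies on a smooth log likelihood and a parameter of fixed dimension, as do the theorems of \citet{BS}. It does not replace the semiparametric or finite sample theories cited in Section~\ref{sec:paradigm}.

\begin{thebibliography}{99}

\bibitem[Andresen and Spokoiny(2014)]{AS}
Andresen, A. and Spokoiny, V. (2014), ``Critical dimension in profile semiparametric estimation,'' \emph{Electronic Journal of Statistics}, 8, 3077--3125.

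\bibitem[Baskurt and Strug(2016)]{BS}
Baskurt, Z. and Strug, L. (2016), ``A composite likelihood ratio approach to the analysis of correlated binary data in genetic association studies,'' arXiv:1611.05302.

\bibitem[Chernoff(1954)]{C54}
Chernoff, H. (1954), ``On the distribution of the likelihood ratio,'' \emph{Annals of Mathematical Statistics}, 25, 573--578.

\bibitem[Concordet(2026)]{C26}
Concordet, D. (2026), ``Nonstandard likelihood-ratio limits under semidefinite rank constraints,'' arXiv:2607.13761.

\bibitem[Ferguson(1996)]{F96}
Ferguson, T. S. (1996), \emph{A Course in Large Sample Theory}, Chapman \& Hall.

\bibitem[Lee et~al.(2025)]{LSM}
Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025), ``Semiparametrics via parametrics and contiguity,'' arXiv:2501.09483.

\bibitem[Lindsay(1988)]{L88}
Lindsay, B. G. (1988), ``Composite likelihood methods,'' \emph{Contemporary Mathematics}, 80, 221--239.

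\bibitem[Murphy and van der Vaart(2000)]{MV}
Murphy, S. A. and van der Vaart, A. W. (2000), ``On profile likelihood,'' \emph{Journal of the American Statistical Association}, 95, 449--465.

\bibitem[Royall(1997)]{R97}
Royall, R. (1997), \emph{Statistical Evidence: A Likelihood Paradigm}, Chapman \& Hall.

\bibitem[Royall(2000)]{R00}
Royall, R. (2000), ``On the probability of observing misleading statistical evidence,'' \emph{Journal of the American Statistical Association}, 95, 760--768.

\bibitem[Royall and Tsou(2003)]{RT}
Royall, R. and Tsou, T.-S. (2003), ``Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions,'' \emph{Journal of the Royal Statistical Society, Series B}, 65, 391--404.

\bibitem[Spokoiny(2012)]{S12}
Spokoiny, V. (2012), ``Parametric estimation. Finite sample theory,'' \emph{Annals of Statistics}, 40, 2877--2909.

\bibitem[van der Vaart(1998)]{V98}
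van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Varin and Vidoni(2005)]{VV}
Varin, C. and Vidoni, P. (2005), ``A note on composite likelihood inference and model selection,'' \emph{Biometrika}, 92, 519--528.

\bibitem[Wald(1949)]{W49}
Wald, A. (1949), ``Note on the consistency of the maximum likelihood estimate,'' \emph{Annals of Mathematical Statistics}, 20, 595--601.

\end{thebibliography}

\newpage
\section*{Supplemental Material}
\appendix

\section{Proofs of Theorem 1 and Theorem 2}\label{app:proofs}

\subsection{Regularity Conditions}\label{app:conditions}

\begin{enumerate}[label=C\arabic*.]
\item On a closed ball $U\subset\Theta$ of positive radius centred at $\theta_g$, the function $cl(\cdot;\mathbf y)$ has three continuous derivatives. The third has norm at most $M(\mathbf y)$, where $E_gM(\mathbf Y)<\infty$.
\item $E_gu(\theta_g;\mathbf Y)=0$, and $H$ and $J$ are finite and positive definite.
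\item $D(\theta)>0$ for all $\theta\ne\theta_g$.
\item $\Theta$ is compact, $cl(\cdot;\mathbf y)$ is continuous on $\Theta$, and
\[
\sup_{\theta\in\Theta}|n^{-1}cl(\theta)-E_g\,cl(\theta;\mathbf Y)|\pto0 .
\]
\end{enumerate}
Conditions C1--C3 and the continuity in C4 are what we use of A1--A7 in \citet[Appendix~A.1]{BS}, stated for the sum of the components, with expectations under $g$. Of the openness in their A1 we keep only that $\theta_g$ is an interior point. Compactness and uniform convergence are the two further conditions listed in the same place. Appendix~\ref{app:global} discusses noncompact $\Theta$.

By C1 and the law of large numbers, uniformly in $\theta\in U$,
\begin{equation}\label{eq:hessian}
\|n^{-1}\nabla^2cl(\theta)+H\|\le\|\theta-\theta_g\|\,E_gM(\mathbf Y)+o_p(1).
\end{equation}
Hence, for any $\theta_n\pto\theta_g$ and $h_n=O_p(1)$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
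cl\left(\theta_n+\frac{h_n}{\sqrt n}\right)-cl(\theta_n)=\frac{h_n^Tu(\theta_n)}{\sqrt n}-\frac12h_n^THh_n+o_p(1).
\end{equation}
By C2 and the central limit theorem, $Z_n=u(\theta_g)/\sqrt n\dto N(0,J)$.

\subsection{Proof of Theorem 1}

\begin{enumerate}[label=(\alph*)]
\item By the strong law, $n^{-1}\{cl(\theta_g)-cl(\theta)\}\to D(\theta)>0$ almost surely.
\item Taking $\theta_n=\theta_g$ and $h_n=c$ in \eqref{eq:taylor} shows that the log ratio converges in distribution to $N(-c^Tac/2,\;c^Tbc)$. Multiplication by $\rho$, or by a consistent estimate of $\rho$, turns this limit into $N(-c^{*2}/2,\;c^{*2})$, which gives probability $B_k(c^*)$ to $[\log k,\infty)$.\qed
\end{enumerate}

\subsection{Proof of Theorem 2}\label{app:main}

\begin{enumerate}[label=(\alph*)]
\item By C4, $D$ is a uniform limit of continuous functions (almost surely along a subsequence), so it is continuous. Given $\delta>0$, it is therefore at least some $2\gamma>0$ on the compact set $\{\theta\in\Theta:\|\theta-\theta_g\|\ge\delta\}$. By C4 again,
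\begin{equation}\label{eq:separate}
P_g\Bigl\{\sup_{\|\theta-\theta_g\|\ge\delta}cl(\theta)\le cl(\theta_g)-n\gamma\Bigr\}\to1 .
\end{equation}
Take $\delta=\|\psi-\psi_g\|$. Since $cl_p(\psi_g)\ge cl(\theta_g)$, we have $cl_p(\psi_g)-cl_p(\psi)\ge n\gamma$ on this event.

\item Let $v=H^{-1}ea$. Directly from the definitions of $a$ and $b$,
\begin{equation}\label{eq:v}
e^Tv=I,\qquad v^TH=ae^T,\qquad v^THv=a,\qquad v^TJv=b.
\end{equation}
For $t\in\mathbb R^p$ write
\[
L_n(t)=cl_p(\psi_g+t/\sqrt n),\qquad Q_n(t)=t^Tv^TZ_n-\tfrac12t^Tat .
\]

\emph{Consistency.} Fix $s,t\in\mathbb R^p$. By \eqref{eq:taylor}, $cl(\psi_g+s/\sqrt n,\lambda_g)=cl(\theta_g)+O_p(1)$. So by \eqref{eq:separate}, with probability tending to one, the supremum $L_n(s)$ is attained at a point $\theta_n\in U$, and $\theta_n\pto\theta_g$. (Break ties lexicographically.)

\emph{Cancellation.} The fundamental theorem of calculus gives
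\begin{equation}\label{eq:ftc}
u(\theta_n)=u(\theta_g)-nH_n(\theta_n-\theta_g),
\end{equation}
where $H_n=-n^{-1}\int_0^1\nabla^2cl\{\theta_g+r(\theta_n-\theta_g)\}\,dr$ is symmetric and $H_n\pto H$ by \eqref{eq:hessian}. With probability tending to one we may therefore define
\[
a_n=(e^TH_n^{-1}e)^{-1}\pto a,\qquad v_n=H_n^{-1}ea_n\pto v .
\]
As in \eqref{eq:v}, $e^Tv_n=I$ and $v_n^TH_n=a_ne^T$. Multiply \eqref{eq:ftc} by $v_n^T/\sqrt n$. Of $\theta_n-\theta_g$, only the known part $e^T(\theta_n-\theta_g)=s/\sqrt n$ remains:
\begin{equation}\label{eq:cancel}
\frac{v_n^Tu(\theta_n)}{\sqrt n}=v_n^TZ_n-a_ns=v^TZ_n-as+o_p(1).
\end{equation}

\emph{Comparison.} The point $\theta_n+v_n(t-s)/\sqrt n$ has interest component $\psi_g+t/\sqrt n$, and lies in $U$ with probability tending to one. By \eqref{eq:taylor}, \eqref{eq:v} and \eqref{eq:cancel},
\begin{align*}
L_n(t)-L_n(s)&\ge cl\{\theta_n+v_n(t-s)/\sqrt n\}-cl(\theta_n)\\
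&=(t-s)^T(v^TZ_n-as)-\tfrac12(t-s)^Ta(t-s)+o_p(1)\\
&=Q_n(t)-Q_n(s)+o_p(1).
\end{align*}
Exchanging $s$ and $t$ gives the reverse inequality. With $s=0$ and $t=c$,
\begin{equation}\label{eq:expansion}
L_n(c)-L_n(0)=Q_n(c)+o_p(1)\dto N(-c^Tac/2,\;c^Tbc).
\end{equation}
Multiplying by $\rho$, as in Theorem~\ref{thm:plain}(b), completes the proof.\qed
\end{enumerate}

\section{Further results}

Nothing in this appendix is used in Appendix~\ref{app:proofs}.

\subsection{Estimating the adjustment factor}\label{app:estimate}

Suppose that the maximum composite likelihood estimator $\hat\theta$ is consistent, as it is under \eqref{eq:separate}. We check that
\[
\hat H=-\frac1n\nabla^2cl(\hat\theta),\qquad \hat J=\frac1n\sum_{i=1}^nu(\hat\theta;\mathbf Y_i)u(\hat\theta;\mathbf Y_i)^T
\]
are consistent, so that they give consistent estimates of $a$, $b$ and $\rho$. For $\hat H$ this is \eqref{eq:hessian}. Since $u(\hat\theta)=0$ with probability tending to one, \eqref{eq:ftc} applied at $\hat\theta$ gives $n\|\hat\theta-\theta_g\|^2=O_p(1)$. The variables $W_i=\sup_{\theta\in U}\|\nabla^2cl(\theta;\mathbf Y_i)\|$ are identically distributed and integrable, so $\max_{i\le n}W_i=o_p(n)$. Thus
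\[
\frac1n\sum_{i=1}^n\|u(\hat\theta;\mathbf Y_i)-u(\theta_g;\mathbf Y_i)\|^2
\le\|\hat\theta-\theta_g\|^2\Bigl(\max_{i\le n}W_i\Bigr)\frac1n\sum_{i=1}^nW_i\pto0 .
\]
The Cauchy--Schwarz inequality and the law of large numbers now give $\hat J\pto J$.

\subsection{Noncompact parameter spaces}\label{app:global}

Condition C4 enters only through \eqref{eq:separate}, so any condition that yields \eqref{eq:separate} can replace it. One such condition is that $\Theta$ is convex and $cl$ is concave. Let $\kappa$ be the least eigenvalue of $H$. For small $\delta$, \eqref{eq:hessian} and Taylor's formula show that, with probability tending to one,
\[
cl(\theta)-cl(\theta_g)\le\delta\|u(\theta_g)\|-n\kappa\delta^2/4\le-n\kappa\delta^2/8
\quad\text{whenever }\|\theta-\theta_g\|=\delta .
\]
Concavity along rays from $\theta_g$ extends the bound to $\|\theta-\theta_g\|\ge\delta$, which proves \eqref{eq:separate}.

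Some global condition is needed. Take $\Theta=\mathbb R^2$, $g=N_3(0,I)$ and the working model $N_3(\mu,I)$ with $\mu=\exp(-\lambda^2)(\psi,\lambda,\lambda^2)^T$. Then C1--C3 hold with $\theta_g=0$ and $H=J=I$. Letting $\lambda\to\infty$ shows that $cl_p(\psi)\ge cl(\theta_g)$ for every $\psi$. Hence $cl_p(0)-cl_p(\psi)\le n\|\bar{\mathbf Y}\|^2/2=O_p(1)$, and the conclusion of Theorem~\ref{thm:profile}(a) fails.

\subsection{Uniformity over false values}\label{app:uniform}

Let $\psi$ be scalar, and let $\pi_n(\psi)=P_g[\{CL_p(\psi)/CL_p(\psi_g)\}^{a/b}\ge k]$ for a fixed $k>1$. Under the conditions of Theorem~\ref{thm:profile},
\[
\sup_{\psi\ne\psi_g}\left|\pi_n(\psi)-B_k\bigl(\sqrt n\,|\psi-\psi_g|\,a/b^{1/2}\bigr)\right|\to0,
\]
and consequently $\sup_\psi\pi_n(\psi)\to\Phi(-\sqrt{2\log k})$.

It is enough to treat an arbitrary sequence $\psi_n=\psi_g+c_n/\sqrt n$, and we may pass to subsequences. If $\psi_n$ stays away from $\psi_g$, both terms tend to zero, the first by \eqref{eq:separate}. Otherwise we may assume that $c_n=o(\sqrt n)$ and $c_n\to c\in[-\infty,\infty]$.

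Repeat the proof of Theorem~\ref{thm:profile}(b) with $\{s,t\}=\{0,c_n\}$. By \eqref{eq:hessian}, formula \eqref{eq:taylor} holds for $h_n=o_p(\sqrt n)$ with error $o_p(1)\|h_n\|^2$. In particular $cl(\psi_n,\lambda_g)=cl(\theta_g)+o_p(n)$, so \eqref{eq:separate} still gives consistency. The error in \eqref{eq:cancel} is now $o_p(1+|c_n|)$, and \eqref{eq:expansion} becomes
\[
L_n(c_n)-L_n(0)=c_nv^TZ_n-\tfrac12ac_n^2+o_p(1+c_n^2).
\]
If $c$ is finite and nonzero, both terms tend to $B_k(c^*)$. If $c=0$, the log ratio tends in probability to $0$, and if $c=\pm\infty$ it tends to $-\infty$. In these two cases both terms tend to zero.\qed

\end{document}
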